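\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Sone}{\mathbb S^1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sbinom}[2]{\binom{#1}{#2}_{\!\eps}}

\title[A short proof of the Shah--Urschel bound]{A short proof of the Shah--Urschel bound for Vandermonde matrices with separated nodes on the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shah and Urschel determined how large the inverse of a square Vandermonde matrix can be when its nodes lie on the unit circle and are separated by a given angle. From this they obtained the exponential rate of the condition number of square contiguous submatrices of the discrete Fourier transform matrix. We give a short, elementary proof of their theorem. We compare the norm of the inverse with a sum of squares of Gaussian binomial coefficients, compare that sum with a single trigonometric product, and estimate the product by the midpoint rule. The proof gives explicit constants. It also shows that the polynomial factor found by Shah and Urschel for equispaced nodes holds in the upper bound for all separated nodes on the circle.
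\end{abstract}

\maketitle

\section{Introduction}

The discrete Fourier transform matrix
\[
F=\left(e^{2\pi i(j-1)(k-1)/N}\right)_{j,k=1}^N
\]
is a multiple of a unitary matrix, but a computation that uses only some of its rows and columns can be very unstable. Exponential lower bounds for the condition numbers of contiguous submatrices were given by Moitra \cite{Moitra}, Pan \cite{Pan}, and Barnett \cite{Barnett}, among others. For square contiguous submatrices, the exact exponential rate and the accompanying power of $N$ were found by Shah and Urschel \cite{SU}. They derived both from a theorem on Vandermonde matrices, and the purpose of this paper is to give a much shorter proof of that theorem.

Write $V(z_0,\ldots,z_n)=(z_k^j)_{j,k=0}^n$, and let $\|\cdot\|$ denote the Euclidean norm of a vector and the spectral norm of a matrix. We call points of the unit circle $\Sone$ \emph{$\eps$-separated} if the arc distance between any two of them is at least $\eps$. For $n\ge1$, there exist $n+1$ such points exactly when $(n+1)\eps\le2\pi$. Set
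\[
E=E(n,\eps)=\frac4\eps\int_0^{n\eps/4}\log\cot\phi\dd\phi .
\]

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $0<\eps\le 2\pi/(n+1)$. If $z_0,\ldots,z_n\in\Sone$ are $\eps$-separated, then
\begin{equation}\label{eq:upper}
\|V(z_0,\ldots,z_n)^{-1}\|\le 2\,\frac{e^{E}}{n}.
\end{equation}
For the equispaced nodes $z_j=e^{ij\eps}$, we also have
\begin{equation}\label{eq:lower}
\|V(1,e^{i\eps},\ldots,e^{in\eps})^{-1}\|\ge\frac1{800}\left(1-\frac{n\eps}{2\pi}\right)\frac{e^{E}}{n}.
\end{equation}
\end{theorem}

The main theorem of Shah and Urschel \cite[Theorem 1.1]{SU} states that, for $\eps$-separated nodes,
\begin{equation}\label{eq:SU}
\log\|V(z_0,\ldots,z_n)^{-1}\|\le E-C\log n\pm O\big(\log(n\eps(2\pi-n\eps))\big)
\end{equation}
for some $C\in[\frac12,1]$, and that equality holds with $C=1$ for equispaced nodes. Here the error term is understood as $O(1+|\log(n\eps(2\pi-n\eps))|)$. Since
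\[
\frac{n\eps(2\pi-n\eps)}{4\pi^2}\le1-\frac{n\eps}{2\pi}\le1,
\]
both assertions follow by taking logarithms in Theorem \ref{thm:main}. In fact, \eqref{eq:upper} gives $C=1$ for all separated nodes, with error at most $\log2$, whereas the argument in \cite{SU} gives $C=\frac12$ for general nodes.

The proof in \cite{SU} estimates Lagrange polynomials through their logarithmic potentials. To find the power of $n$, it traps the potential between two parabolas, bounds the resulting Gaussian integrals and their tails, and treats three ranges of $2\pi-n\eps$ separately. We avoid these steps by working with coefficients. Every entry of $V^{-1}$ is a coefficient of a polynomial with separated zeros, multiplied by a barycentric weight. The coefficients are controlled by an induction, and the weights by convexity. The lower bound comes from a single test polynomial, and log-concavity takes the place of the Gaussian integrals. One argument covers all $n$ and $\eps$, and the only result we quote beyond basic calculus and linear algebra is the finite $q$-binomial theorem.

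The consequences for Fourier submatrices \cite[Corollaries 1.2 and 1.3]{SU} follow as well. For nonempty $S,T\subset\{1,\ldots,N\}$, let $F_{S,T}$ be the submatrix with rows $S$ and columns $T$, and let $\kappa(F_{S,T})$ be the ratio of the largest to the smallest of its $\min(|S|,|T|)$ singular values. A set is \emph{cyclically contiguous} if it is an interval modulo $N$. If $\max(|S|,|T|)$ is $1$ or $N$, then $\kappa(F_{S,T})=1$.

\begin{corollary}\label{cor:rate}
Let $S$ be any nonempty set of rows and let $T$ be a nonempty cyclically contiguous set of columns. Suppose that $p=\max(|S|,|T|)$ satisfies $1<p<N$, and put $\alpha=p/N$. Then
\[
\log\kappa(F_{S,T})\le\frac{2N}\pi\int_0^{\alpha\pi/2}\log\cot\phi\dd\phi-\frac12\log N+O\left(\log\frac1{\alpha(1-\alpha)}\right).
\]
If $S$ is also cyclically contiguous and $|S|=|T|$, then equality holds, up to an error of the same order.
\end{corollary}

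The integral is largest at $\alpha=\frac12$, where its value is Catalan's constant $G=\int_0^{\pi/4}\log\cot\phi\dd\phi$.

\begin{corollary}\label{cor:uniform}
For any nonempty $S$ and any nonempty cyclically contiguous $T$,
\[
\log\kappa(F_{S,T})\le\frac{2GN}\pi-\frac12\log N+O(1).
\]
Equality holds, up to $O(1)$, when both sets are cyclically contiguous of size $\lceil N/2\rceil$.
\end{corollary}

All implied constants are absolute. In \cite{SU}, the term $-\frac12\log N$ in these two bounds requires $S$ to be cyclically contiguous too. We do not treat the separate extension to general nodes and polynomial bases in \cite[Theorem 1.5]{SU}.

\begin{remark}
Several ingredients are borrowed. Bounding $V^{-1}$ through Lagrange polynomials is classical \cite{Gautschi} and is also the starting point of \cite{SU}. The inequality in Lemma \ref{lem:coeff} belongs to Suffridge's theory of polynomials with separated zeros \cite{Suffridge} (see also \cite[Section 1.2]{Lamprecht}), as does the $q$-difference operator in our direct proof of it. Lemma \ref{lem:weights} applies to the barycentric weights a convexity argument that Shah and Urschel use for the determinant \cite[Lemma 2.6]{SU}. They also prove their lower bound by aligning the phases of Lagrange polynomials, on the arc free of nodes \cite[Lemma 2.7]{SU}. Our Lemma \ref{lem:test} rules out cancellation on the whole circle, so that no tail estimate is needed. Lemma \ref{lem:logconcave} is a simple case of the known norm comparisons for log-concave sequences; see \cite{MT}. Riemann sums for products of sines, like those in Lemma \ref{lem:midpoint}, appear in \cite{SU} and, for Newton interpolation, in \cite{DNP}.
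\end{remark}

In Section \ref{sec:vandermonde} we bound $\|V^{-1}\|$ above and below in terms of Gaussian binomial coefficients. In Section \ref{sec:product} we estimate the sum of their squares. Section \ref{sec:proofs} assembles these bounds into Theorem \ref{thm:main} and the two corollaries.

\section{Vandermonde inverses and Gaussian binomial coefficients}\label{sec:vandermonde}

In this section and the next, we fix $n\ge1$ and $0<\eps\le2\pi/(n+1)$. For $0\le k\le m\le n$, define
\[
s_k=|e^{ik\eps}-1|=2\sin\frac{k\eps}2,\qquad \Pi_k=s_1\cdots s_k,\qquad \sbinom mk=\frac{\Pi_m}{\Pi_k\Pi_{m-k}},
\]
with $\Pi_0=1$. The numbers $s_1,\ldots,s_n$ are positive. Let $b=(b_0,\ldots,b_n)$, where $b_k=\sbinom nk$. The finite $q$-binomial theorem \cite[Corollary 10.2.2]{AAR}, with $q=e^{i\eps}$ and written in symmetric form, says that
\begin{equation}\label{eq:gauss}
B(z):=\prod_{j=1}^n\left(z+e^{i(2j-n-1)\eps/2}\right)=\sum_{k=0}^nb_kz^k.
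\end{equation}

For a polynomial $Q$, let $\|Q\|$ be the Euclidean norm of its coefficient vector. By Parseval's identity, this is also the root mean square of $|Q|$ on $\Sone$. Given distinct nodes $z_0,\ldots,z_n\in\Sone$, put
\[
V=V(z_0,\ldots,z_n),\qquad P(z)=\prod_{j=0}^n(z-z_j),\qquad w_k=\frac1{|P'(z_k)|},\qquad w=(w_0,\ldots,w_n).
\]
The matrix $V^{\mathsf T}$ sends the coefficients of a polynomial to its values at the nodes. Hence
\begin{equation}\label{eq:variational}
\|V^{-1}\|^2=\max_{Q\ne0,\ \deg Q\le n}\frac{\|Q\|^2}{\sum_k|Q(z_k)|^2},
\end{equation}
which is unchanged if the nodes are rotated. Moreover, the rows of $V^{-1}$ are the coefficient vectors of the Lagrange polynomials $P(z)/((z-z_k)P'(z_k))$. The Frobenius norm therefore gives
\begin{equation}\label{eq:frobenius}
\|V^{-1}\|^2\le\sum_{k=0}^nw_k^2\left\|\frac{P(z)}{z-z_k}\right\|^2.
\end{equation}
The first two lemmas handle the two factors on the right.

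\begin{lemma}\label{lem:coeff}
Let $Q(z)=\sum_ja_jz^j$ be monic of degree $m\le n$, with $\eps$-separated zeros $\zeta_1,\ldots,\zeta_m\in\Sone$. Then $|a_j|\le\sbinom mj$ for $0\le j\le m$.
\end{lemma}

\begin{proof}
We use induction on $m$. Since $|a_0|=1$, we may assume $1\le j\le m$. Let $q=e^{i\eps}$. The polynomial $(Q(qz)-Q(z))/z$ has degree less than $m$, so Lagrange interpolation at the zeros of $Q$ gives
\begin{equation}\label{eq:qdiff}
\frac{Q(qz)-Q(z)}z=\sum_{k=1}^mc_k\frac{Q(z)}{z-\zeta_k},\qquad
c_k=\frac{Q(q\zeta_k)}{\zeta_kQ'(\zeta_k)}=(q-1)\prod_{l\ne k}\frac{q\zeta_k-\zeta_l}{\zeta_k-\zeta_l}.
\end{equation}
By separation, $\zeta_k/\zeta_l=e^{it}$ for some $t\in[\eps,2\pi-\eps]$. Thus
\[
\frac{q\zeta_k-\zeta_l}{\zeta_k-\zeta_l}=e^{i\eps/2}\,\frac{\sin((t+\eps)/2)}{\sin(t/2)}
\]
is a nonnegative multiple of $e^{i\eps/2}$, and all the $c_k$ lie on one ray from the origin. Comparing the coefficients of $z^{m-1}$ in \eqref{eq:qdiff}, we get $\sum_k|c_k|=|\sum_kc_k|=|q^m-1|=s_m$. The induction hypothesis applies to each $Q(z)/(z-\zeta_k)$, so the coefficients of $z^{j-1}$ give
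\[
s_j|a_j|\le s_m\sbinom{m-1}{j-1}=s_j\sbinom mj.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weights}
If $z_0,\ldots,z_n\in\Sone$ are $\eps$-separated, then $\|w\|\le\|b\|/\Pi_n$, with equality for $z_j=e^{ij\eps}$.
\end{lemma}

\begin{proof}
For $z_j=e^{ij\eps}$, we have $|P'(z_k)|=\Pi_k\Pi_{n-k}$, and so $w=b/\Pi_n$. In general, list the nodes in cyclic order. The angles between consecutive nodes range over the simplex $\{g_0,\ldots,g_n\ge\eps,\ \sum_jg_j=2\pi\}$. Each distance $|z_k-z_j|$ equals $2\sin(t/2)$, where $t\in(0,2\pi)$ is a sum of some of these angles, and $-\log(2\sin(t/2))$ is convex in $t$. Each $w_k^2$ is therefore the exponential of a convex function on the simplex. It follows that $\|w\|^2$ is convex and attains its maximum at a vertex. At a vertex, $n$ of the angles equal $\eps$, so the nodes are a rotation of $1,e^{i\eps},\ldots,e^{in\eps}$.
\end{proof}

We turn to the lower bound. The next lemma does not require separation.

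\begin{lemma}\label{lem:test}
For any distinct $z_0,\ldots,z_n\in\Sone$, we have $\|V^{-1}\|\ge\frac12\|P\|\,\|w\|$.
\end{lemma}

\begin{proof}
Consider the polynomial
\[
Q(z)=P(z)\sum_{k=0}^nw_k^2\,\frac{z_k}{z-z_k}.
\]
It has degree at most $n$, and $|Q(z_k)|=w_k$. For every $z\in\Sone$ other than $z_k$, the real part of $z_k/(z-z_k)$ is $-\frac12$. Hence $|Q|\ge\frac12\|w\|^2|P|$ on $\Sone$, and so $\|Q\|\ge\frac12\|w\|^2\|P\|$. Now apply \eqref{eq:variational}.
\end{proof}

\begin{lemma}\label{lem:node}
For $z_j=e^{ij\eps}$, we have $\|P\|\ge\frac12\left(1-\frac{n\eps}{2\pi}\right)\|b\|$.
\end{lemma}

\begin{proof}
Let $\psi=(n+1)\eps/4\in(0,\pi/2]$. After a rotation of the nodes, $P(z)=(z+e^{2i\psi})B(z)$, with $B$ as in \eqref{eq:gauss}. For $0\le j\le n$, the coefficient of $z^j$ in $P$ is then $a_j=b_{j-1}+e^{2i\psi}b_j$, where $b_{-1}=0$. We have
\[
|a_j|\ge\operatorname{Re}(e^{-i\psi}a_j)\ge b_j\cos\psi\qquad\text{and}\qquad|a_j|\ge b_j-b_{j-1}.
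\]
The first inequality gives $\|b\|\cos\psi\le\|P\|$. The second gives $b_k\le\sum_{j\le k}|a_j|\le\sqrt{n+1}\,\|P\|$, so that $\|b\|/(n+1)\le\|P\|$. Add these two bounds, and note that
\[
\cos\psi+\frac1{n+1}\ge\left(1-\frac{2\psi}\pi\right)+\frac\eps{2\pi}=1-\frac{n\eps}{2\pi}.\qedhere
\]
\end{proof}

\section{Log-concavity and the midpoint rule}\label{sec:product}

It remains to estimate $\|b\|^2/\Pi_n$. We compare it with the quantity obtained on replacing $\|b\|^2$ by the middle term of $b$ times the sum of its terms. Let $r=\lfloor n/2\rfloor$ and $h=\eps/4$. Setting $z=1$ in \eqref{eq:gauss} shows that this quantity is a product:
\begin{equation}\label{eq:M}
M:=\frac{b_r}{\Pi_n}\sum_{k=0}^nb_k=\frac{\prod_{j=1}^n\cos((2j-n-1)h)}{\prod_{j=1}^r\sin(2jh)\,\prod_{j=1}^{n-r}\sin(2jh)}.
\end{equation}

\begin{lemma}\label{lem:logconcave}
We have $\frac12M\le\|b\|^2/\Pi_n\le M$.
\end{lemma}

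\begin{proof}
Let $\theta=(n+1)\eps/2\in(0,\pi]$. The ratio
\[
\frac{b_k}{b_{k-1}}=\frac{s_{n+1-k}}{s_k}=\sin\theta\cot\frac{k\eps}2-\cos\theta
\]
is nonincreasing for $1\le k\le n$. Thus $b$ is log-concave, and
\[
b_jb_l\le b_{\lfloor(j+l)/2\rfloor}\,b_{\lceil(j+l)/2\rceil}\qquad(0\le j,l\le n).
\]
Taking $l=n-j$ and using the symmetry of $b$ gives $b_j\le b_r$, which proves the upper bound. Taking $l=r$ and summing over $j$ gives
\[
b_r\sum_jb_j\le\sum_kb_k^2+\sum_kb_kb_{k+1}\le2\|b\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:midpoint}
We have $\frac1{100}\,e^E/n\le M\le2\,e^E/n$.
\end{lemma}

\begin{proof}
Let $f=\log\sin$ and $\delta=\pi^4/96$. Suppose that an interval $I\subset[h,\pi-h]$ is divided into cells of length $2h$, with midpoints $x_j$. We claim that
\begin{equation}\label{eq:midpoint}
0\le\sum_jf(x_j)-\frac1{2h}\int_If\le\delta.
\end{equation}
Indeed, by the error formula for the midpoint rule, each cell contributes $\frac{h^2}6\csc^2x$ for some $x$ in that cell, and $\csc^2x\le\frac{\pi^2}4(x^{-2}+(\pi-x)^{-2})$. The $j$th cell from either end of $I$ lies at distance at least $(2j-1)h$ from the corresponding end of $[0,\pi]$. The total is therefore at most $\frac{\pi^2}{12}\sum_{j\ge1}(2j-1)^{-2}=\delta$.

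The logarithms of the three products in \eqref{eq:M} are the midpoint sums of $f$ on
\[
[\tfrac\pi2-nh,\tfrac\pi2+nh],\qquad[h,(2r+1)h],\qquad[h,(2n-2r+1)h].
\]
These intervals lie in $[h,\pi-h]$ because $(n+1)h\le\pi/2$ and $h\le\pi/4$. Since $E=\frac1h\int_0^{nh}(\log\cos-\log\sin)$, three applications of \eqref{eq:midpoint} give
\begin{equation}\label{eq:logM}
-2\delta\le\log M-(E+A_0-A_1)\le\delta,
\end{equation}
where
\[
A_0=\frac1h\int_0^hf,\qquad A_1=\frac1{2h}\left(\int_{nh}^{(2r+1)h}f+\int_{nh}^{(2n-2r+1)h}f\right).
\]
From $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$, we get $\log\frac{2h}{e\pi}\le A_0\le\log\frac he$. The two intervals in $A_1$ have total length $2h$ and lie in $[nh,(n+2)h]\subset[nh,\pi-nh]$. On them, $2nh/\pi\le\sin x\le3nh$, and so $\log\frac{2nh}\pi\le A_1\le\log(3nh)$. Substituting into \eqref{eq:logM}, we obtain
\[
\frac1{100}<\frac{2}{3\pi}\,e^{-2\delta-1}\le nMe^{-E}\le\frac\pi2\,e^{\delta-1}<2.\qedhere
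\]
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollaries \ref{cor:rate} and \ref{cor:uniform}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\eps$-separated nodes, Lemma \ref{lem:coeff} gives $\|P(z)/(z-z_k)\|\le\|b\|$ for every $k$. By \eqref{eq:frobenius} and Lemmas \ref{lem:weights}, \ref{lem:logconcave}, and \ref{lem:midpoint},
\[
\|V^{-1}\|\le\|b\|\,\|w\|\le\frac{\|b\|^2}{\Pi_n}\le M\le2\,\frac{e^E}n.
\]
For $z_j=e^{ij\eps}$, we use Lemmas \ref{lem:test} and \ref{lem:node}, the equality in Lemma \ref{lem:weights}, and the lower bounds in Lemmas \ref{lem:logconcave} and \ref{lem:midpoint}:
\[
\|V^{-1}\|\ge\frac12\|P\|\,\|w\|\ge\frac14\left(1-\frac{n\eps}{2\pi}\right)\frac{\|b\|^2}{\Pi_n}\ge\frac1{800}\left(1-\frac{n\eps}{2\pi}\right)\frac{e^E}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We follow the reduction in \cite{SU}. The largest singular value of $F_{S,T}$ is at most $\|F\|=\sqrt N$, and it is at least $\sqrt p$, the norm of a longest row or column. Enlarge the smaller of $S$ and $T$ to size $p$, keeping $T$ cyclically contiguous. This does not increase the smallest singular value. After reordering its columns and multiplying its rows by unimodular scalars, the resulting square matrix is the transpose of a Vandermonde matrix whose nodes are $p$ distinct $N$th roots of unity.

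Apply Theorem \ref{thm:main} with $n=p-1\in[p/2,p]$ and $\eps=2\pi/N$. With $E=E(p-1,2\pi/N)$, we obtain
\begin{equation}\label{eq:kappa}
\kappa(F_{S,T})\le\frac{4\,e^E}{\alpha\sqrt N}.
\end{equation}
If $S$ is also cyclically contiguous and $|S|=|T|$, then the nodes are a rotation of the equispaced ones, and \eqref{eq:lower} gives
\[
\kappa(F_{S,T})\ge\frac{(1-\alpha)\,e^E}{800\sqrt{\alpha N}}.
\]
Finally, $\frac{2N}\pi\int_0^{\alpha\pi/2}\log\cot\phi\dd\phi-E$ is the mean of $\log\cot\phi$ over a subinterval of $[\alpha\pi/4,\alpha\pi/2]$. There we have $1-\alpha\le\cot\phi\le4/(\pi\alpha)$, so this difference is $O\big(\log\frac1{\alpha(1-\alpha)}\big)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Let $p=\max(|S|,|T|)$ and $\alpha=p/N$. We may assume $1<p<N$, since otherwise $\kappa(F_{S,T})=1$. If $\alpha\ge\frac14$, the bound follows from \eqref{eq:kappa} and $E\le2GN/\pi$. If $\alpha<\frac14$, then $E\le(2G/\pi-c)N$, where $c=\frac2\pi\int_{\pi/8}^{\pi/4}\log\cot\phi\dd\phi>0$. The factor $e^{-cN}$ then absorbs the factor $1/\alpha\le N$ in \eqref{eq:kappa}.

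For the equality, let $p=\lceil N/2\rceil$ with $N\ge3$; smaller $N$ affect only the constant. Then $\alpha\in[\frac12,\frac23]$ and $\alpha=\frac12+O(1/N)$, so the integral in Corollary \ref{cor:rate} equals $G+O(1/N)$ and the error term there is $O(1)$.
\end{proof}

\end{document}
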